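\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}

\title{An elementary consistency proof for centered singular value thresholding in Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

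\begin{abstract}
Choosing the number of components is a basic step in fitting a Gaussian mixture. Qing (2026) proved that, under a separation condition, this number is consistently estimated by one plus the number of singular values of the centered $p\times n$ data matrix above $\sqrt p+\sqrt n+t_n$, where $t_n\to\infty$ arbitrarily slowly. This paper gives a simpler proof, with the same threshold and the same separation constant. The signal is handled in one paragraph, by testing the data on vectors that are constant on clusters and sum to zero. The noise bound, which the original proof imports and which rests on Gaussian comparison and Gaussian concentration, is obtained from one integration by parts and the variance of a chi-square variable. The complete argument takes about a page and uses only basic linear algebra, calculus and probability.
\end{abstract}

\section{Introduction}\label{sec:intro}

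Most clustering methods have to be told how many groups to look for. The same is true of much of their theory. In the Gaussian mixture model, the sharp guarantees for Lloyd's algorithm \cite{lu}, spectral clustering \cite{loffler} and semidefinite programming \cite{chenyang} all take the number of components $K$ as given. Classical ways of choosing $K$, such as BIC \cite{schwarz} and the gap statistic \cite{gap}, fit the data once for each candidate value.

Spectral methods avoid these repeated fits. Liu and Zhang \cite{liuzhang} and Gassiat and Naulet \cite{gassiat} threshold spectra built from the empirical characteristic function. Qing \cite{qing} works with the data matrix itself. The resulting estimator, centered singular value thresholding (CSVT), is shown in \cite[Theorem~1]{qing} to be consistent under an explicit separation condition, in any dimension, for any cluster sizes and for $K$ up to $\min(p,n)$.

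The proof in \cite{qing} is the only one of that theorem that we know, and it has three parts. A six-step lemma bounds the smallest nonzero singular value of the centered signal, by computing the Gram matrix of the centered cluster indicators and minimizing its quadratic form. The norm of the noise is bounded by quoting a classical inequality \cite[Theorem~II.13]{ds}, in the form given in \cite[Lemma~B.1]{loffler}. The standard proof of that inequality combines a Slepian-type comparison theorem with concentration of measure in Gauss space \cite[Section~5.3.1]{vershynin}. Finally, Weyl's inequality joins the two bounds, with separate arguments for $K=1$ and for ties at the threshold.

In this paper we prove the same theorem with much less. The contributions are the following.

\begin{itemize}
\item \textbf{A direct count of the large singular values.} We exhibit a subspace of dimension $K-1$ that the centered data matrix stretches by more than the threshold, while its orthogonal complement is stretched by at most the threshold. This replaces both the first and the third part of the original proof. A reader who accepts the noise bound quoted in \cite{qing} needs only this paragraph and a two-line check of the separation condition.
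\item \textbf{An elementary proof of the noise bound.} We show that a $p\times n$ standard Gaussian matrix has norm below $\sqrt p+\sqrt n+t$ with probability at least $1-2/t^2$. No comparison theorem, concentration of measure, net or trace expansion is used.
\end{itemize}

Several ingredients come from earlier work. The subspace is the between-groups space of one-way analysis of variance, and the dimension count is the one behind Sylvester's law of inertia and the Courant--Fischer theorem. The passage from the separation of the centers to the singular values of their matrix is taken from \cite{qing}, whose Lemma~4 also contains an uncentered analogue of our signal estimate. For the noise we tilt the law of the matrix by a spherical integral, a device used by Guionnet and Husson \cite{gh} for large deviations. Averaging an exponential moment over directions also underlies the non-asymptotic norm bounds of \cite{zhivotovskiy,lpc}, which have larger leading constants. Our comparison with a matrix that has one enlarged column was suggested by the use of stationary boundary conditions in last-passage percolation \cite{bcs,ejs}. The bound $2/t^2$ is itself weaker than the classical one. It is the proof that we have not seen elsewhere.

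Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the estimator. Section~\ref{sec:theory} states the results and compares the two proofs, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app:proofs}.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ for singular values. The symbols $\bI_m$, $\one_m$ and $\mathbf{e}_i$ stand for the identity matrix, the all-ones vector and a coordinate vector. The orthogonal complement of a subspace $V$ is $V^\perp$. Expectation is written $\mathbb{E}$, to be distinguished from the noise matrix $\bE$.

\section{Gaussian mixture model}\label{sec:model}

The setting is that of \cite{qing}. We observe $n\ge2$ vectors
\begin{equation}\label{eq:model}
\mathbf{x}_i=\bmu_{z_i}+\beps_i\in\mathbb{R}^p,\qquad \beps_1,\dots,\beps_n\ \text{independent }\mathcal{N}(\mathbf{0},\bI_p),
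\end{equation}
with unknown centers $\bmu_1,\dots,\bmu_K$ and unknown fixed labels $z_i\in\{1,\dots,K\}$. Cluster $k$ is the set $\{i:z_i=k\}$, and its size is $n_k\ge1$. Let $\bX$, $\bM$ and $\bE$ have columns $\mathbf{x}_i$, $\bmu_k$ and $\beps_i$ respectively, and let the columns of $\bZ\in\{0,1\}^{n\times K}$ be the indicators of the clusters. Then
\[
\bX=\bP+\bE,\qquad \bP=\bM\bZ^\top .
\]
Put $n_{\min}=\min_k n_k$. When $K\ge2$ and $\bM$ has full column rank, as assumed in \cite{qing}, the separation, the balance and the condition number are
\[
\Delta=\min_{k\ne\ell}\|\bmu_k-\bmu_\ell\|,\qquad
\beta=\frac{Kn_{\min}}{n},\qquad
\kappa=\frac{\sigma_1(\bM)}{\sigma_K(\bM)} .
\]
All parameters, including $p$ and $K$, may depend on $n$.

\section{Centered singular value thresholding algorithm}\label{sec:alg}

Let $\bH=\bI_n-\frac1n\one_n\one_n^\top$ be the orthogonal projection onto the vectors whose entries sum to zero. Multiplying a matrix on the right by $\bH$ subtracts from each row its average. Qing's estimator is recalled in Algorithm~\ref{alg:csvt}. We use it unchanged, and refer to \cite{qing} for experiments on simulated and real data.

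\begin{algorithm}[ht]
\caption{CSVT \cite{qing}}\label{alg:csvt}
\begin{algorithmic}[1]
\Require $\bX\in\mathbb{R}^{p\times n}$ and a margin $t_n>0$
\State Set $\tX=\bX\bH$ and $T=\sqrt p+\sqrt n+t_n$
\State Let $r$ be the number of singular values of $\tX$ strictly larger than $T$
\State \Return $\widehat K=r+1$
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{sec:theory}

The analysis consists of two lemmas. The first is deterministic and says when the count is exact.

\begin{lem}\label{lem:count}
Let $K\ge1$ and suppose that
\begin{equation}\label{eq:contrast}
\sqrt{n_{\min}}\,\|\bM\bb\|\ \ge\ 2T\|\bb\|\qquad\text{for all }\bb\in\mathbb{R}^K\text{ with }\one_K^\top\bb=0 .
\end{equation}
If $\|\bE\|<T$, then $\widehat K=K$.
\end{lem}

For $K=1$ the only such $\bb$ is zero, so \eqref{eq:contrast} always holds. The second lemma controls the noise.

\begin{lem}\label{lem:noise}
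Let $\bE\in\mathbb{R}^{p\times n}$ have independent $\mathcal{N}(0,1)$ entries, where $p\ge1$ and $n\ge2$. For every $t>0$,
\[
\mathbb{P}\bigl(\|\bE\|\ge\sqrt p+\sqrt n+t\bigr)\le\frac{2}{t^2}.
\]
\end{lem}

Together they give the main theorem of \cite{qing}.

\begin{thm}\label{thm:main}
In model \eqref{eq:model}, let $\widehat K$ be the output of Algorithm~\ref{alg:csvt}. Suppose that one of the following holds:
\begin{itemize}
\item $K=1$, with $\bmu_1$ arbitrary;
\item $K\ge2$, $\bM$ has full column rank, and
\begin{equation}\label{eq:sep}
\Delta\ \ge\ 2\sqrt2\,\frac{\kappa}{\sqrt\beta}\sqrt{\frac Kn}\;T .
\end{equation}
\end{itemize}
Then $\mathbb{P}(\widehat K\ne K)\le\mathbb{P}(\|\bE\|\ge T)\le 2/t_n^2$. In particular, $\lim_{n\to\infty}\mathbb{P}(\widehat K=K)=1$ whenever $t_n\to\infty$.
\end{thm}

The bound does not depend on $p$, $K$, $\beta$ or $\kappa$. It therefore covers every regime in \cite{qing}, including $p\gg n$, $K=\min(p,n)$, $\beta\to0$ and arbitrarily slow growth of $t_n$. The further assumption $t_n=o(\sqrt p+\sqrt n)$ made there is not needed.

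\begin{rem}
The classical inequality \cite[Theorem~II.13]{ds} is Lemma~\ref{lem:noise} with $e^{-t^2/2}$ in place of $2/t^2$. Quoting it, as \cite{qing} does, turns the first inequality of Theorem~\ref{thm:main} into $\mathbb{P}(\widehat K\ne K)\le e^{-t_n^2/2}$. This is the rate implicit in the original proof.
\end{rem}

\begin{rem}
The proof uses the hypotheses only through \eqref{eq:contrast}, which is invariant under translation of the centers and does not require full column rank. For example, if all pairwise distances equal $\Delta$, then for $\one_K^\top\bb=0$,
\[
\|\bM\bb\|^2=-\tfrac12\sum_{k,\ell}b_kb_\ell\|\bmu_k-\bmu_\ell\|^2=\tfrac12\Delta^2\|\bb\|^2 .
\]
So the conclusion holds under \eqref{eq:sep} with $\kappa$ replaced by $1$. This applies to any two distinct centers, and to a regular simplex with $K=p+1$ vertices.
\end{rem}

\subsection{Why the proof is simpler: comparison and discussion}

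\subsubsection{The signal}
Most of the work in \cite{qing} goes into understanding what centering does to the spectrum of $\bZ$. This leads to the matrix $\bZ^\top\bH\bZ$, a rank-one perturbation of $\operatorname{diag}(n_1,\dots,n_K)$. The question disappears if one tests the data on vectors $\bv$ that are constant on clusters and already sum to zero. On these vectors $\bH$ is the identity, and $\bZ^\top$ just multiplies the value on cluster $k$ by $n_k$. They form a space of dimension exactly $K-1$, and the centered signal vanishes on its orthogonal complement. One subspace thus excludes both underestimation and overestimation.

\subsubsection{The noise}
A sharp noise bound cannot be avoided. When $K=1$, the nonzero singular values of $\tX$ are those of a $p\times(n-1)$ standard Gaussian matrix. The theorem then says precisely that the norm of this matrix is at most $\sqrt p+\sqrt n+t_n$ with probability tending to one. A bound with a larger leading constant, or with a logarithmic remainder, would not give the full statement.

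The following motivation, which is not part of the proof, explains where the sharp constant comes from. Weight a pair $(\bE,\bv)$, with $\bv$ a unit vector, by $\exp(\theta\|\bE\bv\|^2/2)$, where $0<\theta<1$. For fixed $\bE$, the weight favors directions in which $\|\bE\bv\|^2$ is within about $n/\theta$ of $\|\bE\|^2$. For fixed $\bv$, it stretches $\bE$ along $\bv$. This makes $\|\bE\bv\|^2$ about $p/(1-\theta)$ and can only increase the norm. Hence $\|\bE\|^2$ should be at most about
\[
\min_{0<\theta<1}\Bigl(\frac n\theta+\frac p{1-\theta}\Bigr)=(\sqrt p+\sqrt n)^2 .
\]
These two views of the weight are the two steps of the proof of Lemma~\ref{lem:noise}. Table~\ref{tab:compare} summarizes the comparison.

\begin{table}[ht]
\centering
\caption{What the two proofs use.}\label{tab:compare}
\smallskip
\begin{tabular}{p{0.11\textwidth}p{0.45\textwidth}p{0.33\textwidth}}
\toprule
 & Proof in \cite{qing} & This paper\\
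\midrule
Signal & Singular values of a product; $\bZ^\top\bH\bZ$ and its kernel; Courant--Fischer; a weighted Cauchy--Schwarz estimate & $n_k^2\ge n_{\min}n_k$\\
\addlinespace
Counting & Weyl's inequality twice; a null-set argument for ties; a separate case $K=1$ & The triangle inequality and a dimension count\\
\addlinespace
Noise & Quoted; rests on Gaussian comparison and Gaussian concentration & Proved; one integration by parts and $\operatorname{Var}(\chi^2_p)=2p$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The consistency of CSVT follows from two elementary facts. The centered signal acts only on the between-groups subspace, where centering has no effect. The sharp bound on the noise comes from enlarging one column and integrating by parts. The first fact is deterministic, so it applies to any noise whose norm is below the threshold. The second uses the rotational invariance and the explicit density of the Gaussian law, and it would be interesting to find an equally short argument for other noise distributions.

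\appendix
\section{Technical proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:count}}
\begin{proof}
Let $V\subset\mathbb{R}^n$ consist of the vectors that are constant on each cluster and sum to zero, so $\dim V=K-1$. Take a nonzero $\bv\in V$, with value $c_k$ on cluster $k$. Then $\bb=\bZ^\top\bv=(n_kc_k)_k$ sums to zero, and $\|\bb\|^2=\sum_kn_k^2c_k^2\ge n_{\min}\|\bv\|^2$. Since $\bH\bv=\bv$, condition \eqref{eq:contrast} gives
\[
\|\tX\bv\|\ge\|\bM\bb\|-\|\bE\bv\|>2T\|\bv\|-T\|\bv\|=T\|\bv\|\qquad(\bv\in V\setminus\{\mathbf{0}\}).
\]
The rows of $\bP$ are constant on clusters, so the rows of $\bP\bH$ lie in $V$. Hence
\[
\|\tX\bv\|=\|\bE\bH\bv\|\le T\|\bv\|\qquad(\bv\in V^\perp).
\]
Let $U$ be the span of the $r$ right singular vectors of $\tX$ with singular value above $T$. Then likewise $\|\tX\bv\|>T\|\bv\|$ on $U\setminus\{\mathbf{0}\}$ and $\|\tX\bv\|\le T\|\bv\|$ on $U^\perp$. Thus $V\cap U^\perp=U\cap V^\perp=\{\mathbf{0}\}$, which forces $r=\dim U=\dim V=K-1$.
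\end{proof}

\subsection{Proof of Lemma \ref{lem:noise}}
\begin{proof}
Put $T=\sqrt p+\sqrt n+t$, $\theta=\sqrt n/(\sqrt p+\sqrt n)$ and $a=t\sqrt n/2$. Then
\begin{equation}\label{eq:theta}
\frac{\theta}{1-\theta}=\sqrt{\frac np},\qquad \theta T^2\ge n+\sqrt{np}+4a .
\end{equation}
For a unit vector $\bv\in\mathbb{R}^n$, write $q=\theta\|\bE\bv\|^2$ and $y=q-\sqrt{np}$.

\medskip\noindent\textbf{Step 1. Fix the matrix and integrate by parts.}
We show that every matrix with $\|\bE\|\ge T$ satisfies
\begin{equation}\label{eq:sphere}
\int e^{q/2}\,d\bv\ \le\ \frac1{nt^2}\int y^2e^{q/2}\,d\bv ,
\end{equation}
where $d\bv$ is the uniform distribution on the unit sphere. Let $\bu$ be a top right singular vector of $\bE$, and write $\bv=x\bu+\sqrt{1-x^2}\,\bw$ with $\bw$ a unit vector orthogonal to $\bu$. Given $\bw$, the coordinate $x$ has density proportional to $(1-x^2)^{(n-3)/2}$ on $(-1,1)$. Fix $\bw$, and let primes denote derivatives in $x$. Since $\bE\bu\perp\bE\bw$,
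\[
q=\theta x^2\|\bE\|^2+\theta(1-x^2)\|\bE\bw\|^2,\qquad\text{so}\qquad \tfrac12(1-x^2)q'=x\bigl(\theta\|\bE\|^2-q\bigr).
\]
Let $f=x/(1+ax^2)$ and $s=axf\in[0,1)$. Then $f=x(1-s)$ and $f'=(1-s)(1-2s)$, so $x^2f'\le xf$ and $f'\ge1-3axf$. The function $f\,(1-x^2)^{(n-1)/2}e^{q/2}$ vanishes at $x=\pm1$, so its derivative integrates to zero. This derivative is $(1-x^2)^{(n-3)/2}e^{q/2}$ times
\begin{align*}
(1-x^2)f'+xf\bigl(\theta\|\bE\|^2-q-n+1\bigr)
&\ge f'+xf\,(4a-y) &&\text{by $x^2f'\le xf$ and \eqref{eq:theta}}\\
&\ge 1-xf\,(y-a) &&\text{by $f'\ge1-3axf$}\\
&\ge 1-\frac{y^2}{4a^2} &&\text{by $y-a\le\tfrac{y^2}{4a}$ and $0\le xf\le\tfrac1a$.}
\end{align*}
As $4a^2=nt^2$, integrating over $x$ and then over $\bw$ gives \eqref{eq:sphere}.

\medskip\noindent\textbf{Step 2. Fix the direction and rescale a column.}
With its left side multiplied by the indicator of $\{\|\bE\|\ge T\}$, inequality \eqref{eq:sphere} holds for every matrix. Take expectations and exchange the nonnegative integrals. By rotational invariance, the law of $(\|\bE\|,\|\bE\bv\|)$ does not depend on $\bv$, so we may set $\bv=\mathbf{e}_1$. Writing $\beps_1$ for the first column of $\bE$, we get
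\[
\mathbb{E}\Bigl[1_{\{\|\bE\|\ge T\}}\,e^{\theta\|\beps_1\|^2/2}\Bigr]
\le\frac1{nt^2}\,\mathbb{E}\Bigl[\bigl(\theta\|\beps_1\|^2-\sqrt{np}\bigr)^2e^{\theta\|\beps_1\|^2/2}\Bigr].
\]
Up to a constant that cancels, the weight $e^{\theta\|\beps_1\|^2/2}$ turns the density of $\mathcal{N}(\mathbf{0},\bI_p)$ into that of $\mathcal{N}(\mathbf{0},\bI_p/(1-\theta))$. It therefore replaces $\bE$ by the matrix $\bE_\theta$ obtained by dividing the first column by $\sqrt{1-\theta}$. Since $\bE=\bE_\theta\operatorname{diag}(\sqrt{1-\theta},1,\dots,1)$, we have $\|\bE\|\le\|\bE_\theta\|$. By \eqref{eq:theta},
\[
\mathbb{P}(\|\bE\|\ge T)\le\mathbb{P}(\|\bE_\theta\|\ge T)
\le\frac1{nt^2}\,\mathbb{E}\Bigl[\Bigl(\sqrt{\tfrac np}\,\|\beps_1\|^2-\sqrt{np}\Bigr)^2\Bigr]
=\frac{\operatorname{Var}(\chi_p^2)}{p\,t^2}=\frac2{t^2}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
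Condition \eqref{eq:contrast} is automatic for $K=1$. For $K\ge2$, condition \eqref{eq:sep} and $n_{\min}=\beta n/K$ give
\[
\frac{2\sqrt2\,\kappa T}{\sqrt{n_{\min}}}\le\Delta\le\|\bM(\mathbf{e}_1-\mathbf{e}_2)\|\le\sqrt2\,\sigma_1(\bM)=\sqrt2\,\kappa\,\sigma_K(\bM).
\]
So $\sqrt{n_{\min}}\,\sigma_K(\bM)\ge2T$, which implies \eqref{eq:contrast}. Lemmas~\ref{lem:count} and~\ref{lem:noise} now yield $\mathbb{P}(\widehat K\ne K)\le\mathbb{P}(\|\bE\|\ge T)\le2/t_n^2$.
\end{proof}

\end{document}
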